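\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rp}{\R_{\geq 0}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\RD}{\mathrm{RD}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\al}{\alpha}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\lambda}
\newcommand{\tnu}{\tilde\nu}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{problem}{Open problem}

\begin{document}

\title{\bf\Large On the rapid stabilization of persistently excited\\ controllable linear systems by random gains}
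\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the system $\dot x=Ax+\sum_i\al_i(t)b_iu_i$ in $\R^n$, where $A$ and $B=(b_1,\dots,b_m)$ form a controllable pair and the $\al_i$ are unknown measurable $[0,1]$-valued signals whose integral over every window of length $T$ is at least $\mu>0$. It is known that a constant stabilizing gain need not exist when $\mu/T$ is small. We show that this obstruction disappears if the gain varies in time and is drawn at random, independently of the signals. For all $T$, $\mu$, every rate $\lb$ and every $p\in(0,1)$, there is a finite list of piecewise constant gains such that picking one of them at random in each window makes the state decay at rate $\lb$, in $p$-th mean and almost surely, for each fixed choice of the signals. Arbitrary rates of divergence are obtained as well. The range $p<1$ is optimal for convergence whenever $\rank B<n$ and $\mu/T$ is small. We deduce that deterministic periodic gains achieve arbitrary rates, in every dimension, if the signals have in addition a given Lipschitz constant, a given dwell time, or a period below a given bound.
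\end{abstract}

\section{Introduction}

This paper deals with linear control systems whose inputs are multiplied by persistently exciting (PE) signals, namely
\begin{equation}\label{system}
\dot x=Ax+\sum_{i=1}^m\al_i(t)\,b_i\,u_i .
\end{equation}
Here $x\in\R^n$, the vectors $b_i$ are the columns of a matrix $B$, and each $\al_i$ is a measurable function with values in $[0,1]$ such that
\begin{equation}\label{PE}
\int_t^{t+T}\al_i(s)\,ds\geq\mu\qquad\mbox{for all }t\geq0,
\end{equation}
where $0<\mu\leq T$. The set of such functions is denoted by $\G(T,\mu)$.

The signal $\al_i$ describes an actuator that weakens or drops out at unpredictable times. The designer knows $A$, $B$, $T$ and $\mu$, but not the signals. The basic question is whether controllability of $(A,B)$ still allows one to impose arbitrary rates of convergence and divergence by linear feedback, as it does when $\al_i\equiv1$. Following \cite{CS,CCS}, we call this the pole-shifting property.

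We first review what is known for constant gains and a single signal. Stabilizability was proved in \cite{CCLS} for neutrally stable matrices and for the double integrator. Chitour and Sigalotti \cite{CS} proved it for every controllable single-input system with no eigenvalue in the open right half-plane, and they obtained the pole-shifting property for $\mu/T$ close to one. They also found that the general answer is negative. For planar single-input systems and small $\mu/T$ the achievable rate of convergence is bounded, so that some controllable pairs cannot be stabilized at all \cite[Proposition~4.5 and Corollary~4.6]{CS}. The relation between convergence and divergence rates in higher dimension was clarified in \cite{CCS}.

Arbitrary rates have since been recovered under further assumptions on the signals. This is done in \cite{MCS} for planar systems and signals with a given Lipschitz constant. Srikant and Akella \cite{SA1,SA2} treat every controllable pair, for signals that are measured and have bounded derivatives up to order $n-1$; their feedback uses the signals and these derivatives. Closest to our work, Colonius and Mazanti \cite{CM} obtain arbitrary almost sure rates with a constant gain when the signal is an on-off process generated by a given semi-Markov model.

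Here we assume nothing on the signals beyond \eqref{PE}, and we put the randomness in the gain. The feedback $u=-K(t)x$ remains linear, memoryless and bounded, and it uses no measurement or estimate of the signals. In each window of length $T$ the function $K(\cdot)$ is drawn from a finite list. We prove three results for controllable pairs.

The main one is that such gains restore the pole-shifting property, in every dimension and for every value of $\mu/T$ (Theorem~\ref{main}). Given $\lb>0$ and $p\in(0,1)$, the list can be chosen so that
\begin{equation}\label{intro-est}
\E\Big[\sup_{t\geq0}\big(e^{\lb t}|x(t)|\big)^p\Big]\leq C\,|x(0)|^p
\qquad\mbox{for all }\al_1,\dots,\al_m\in\G(T,\mu),
\end{equation}
with $C$ independent of the signals. In particular, for each choice of the signals, the state decays almost surely at rate $\lb$. It also follows from Theorem~\ref{main} that every stabilizable pair can be stabilized in this sense, whatever $T$ and $\mu$.

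The second result shows that $p=1$ is the exact critical exponent. If $\rank B<n$ and $\mu/T$ is below a constant depending only on $n$, then the rate achievable in $p$-th mean is bounded for every $p\geq1$ (Theorem~\ref{sharp}). The same bound applies to deterministic bounded time-varying gains. In that regime randomness is therefore necessary for large rates, and the exceptional event in the almost sure statement must depend on the signals.

The third result is deterministic. Open problem~5 of \cite{CS} asks which restrictions on the signals restore the pole-shifting property, and it mentions Lipschitz bounds, dwell times and periodicity. We show that each of the three does, in every dimension, if periodic gains are allowed and the Lipschitz constant, the dwell time or a bound on the period is known (Theorem~\ref{periodic}). The conjecture made in \cite{CS} concerns constant gains, and we make no claim about it.

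Let us explain the method on the double integrator. To cancel the position $x_1$ in a short time $\tau$, one sets the velocity to $-x_1/\tau$ and then brings it back to zero. If the actuator drops out in between, the position overshoots. This is the mechanism behind the negative result of \cite{CS}, and an instance of peaking \cite{SK}. Suppose now that the manoeuvre starts at a random time and that braking is attempted every $\tau$ units of time. The overshoot is then proportional to the number of failed attempts. By the argument of Kac's recurrence lemma \cite{Kac}, the mean of this number is bounded independently of $\tau$. By continuity of translations in $L^1$, it vanishes with probability tending to one as $\tau\to0$. Hence the overshoot tends to zero in $L^p$ for $p<1$, although it need not do so in $L^1$. We iterate this construction along $b,Ab,A^2b,\dots$, for a fixed probability law on the signals. A minimax argument, which rests on weak-$\star$ compactness, then gives one random gain that works for all signals.

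Several ingredients have classical origins. Fast motion along $b,Ab,\dots$ underlies the theory of almost invariant subspaces \cite{Wil}. Exchanging a random input for a random algorithm is Yao's use of the minimax theorem \cite{Yao}. That tall narrow spikes are negligible for $p<1$ is familiar from Sobolev spaces with such exponents \cite{Pee}. Randomly chosen transmission times have been used against jamming in consensus problems \cite{CKHI}.

Section~\ref{s-def} contains the definitions and three elementary lemmas. Section~\ref{s-one} proves the key estimate, which concerns one input and one time step. The three results above are proved in Section~\ref{s-rates}, and Section~\ref{s-open} lists some open problems.

\section{Notations and definitions}\label{s-def}

We write $\N$ for the set of positive integers and $M_n(\R)$ for the real $n\times n$ matrices. Unless stated otherwise, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. A projection is a matrix $\Pi$ with $\Pi^2=\Pi$. The uncontrollable eigenvalues of $(A,B)$ are those of the map induced by $A$ on the quotient of $\R^n$ by the controllable subspace.

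\begin{deff}[Signals]
Let $\X=L^\infty(\Rp,[0,1])$, endowed with the weak-$\star$ topology. For $0<\mu\leq T$, let $\G(T,\mu)$ be the set of elements of $\X$ satisfying \eqref{PE}. The shift is defined by $\sigma_t\al=\al(t+\cdot)$ for $t\geq0$.
\end{deff}

The space $\X$ is compact and metrizable, the map $(t,\al)\mapsto\sigma_t\al$ is continuous, and $\sigma_t$ maps $\G(T,\mu)$ into itself.

\begin{deff}[Gains and random gains]
A \emph{gain} is a piecewise constant map $K$ from $\Rp$ to the $m\times n$ matrices, with finitely many jumps in each bounded interval. A \emph{random gain of step $h>0$} is given by a finite list of gains $K_1,\dots,K_N$, possibly with repetitions, through
\[
K(t)=K_{\omega_k}(t-kh),\qquad kh\leq t<(k+1)h,
\]
where $\omega_0,\omega_1,\dots$ are independent and uniformly distributed in $\{1,\dots,N\}$.
\end{deff}

For $\al=(\al_1,\dots,\al_m)\in\X^m$, we denote by $\Phi_K(t,s;\al)$ the transition matrix, from time $s$ to time $t$, of the closed-loop system
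\begin{equation}\label{closed}
\dot x=\big(A-B\,\diag(\al(t))\,K(t)\big)x .
\end{equation}
The expectation $\E$ refers to the gain. Signals do not depend on its realization, except in Remark~\ref{react}.

\begin{lemma}\label{cont}
For every gain $K$ and all $t\geq s\geq0$, the map $\al\mapsto\Phi_K(t,s;\al)$ is continuous on $\X^m$.
\end{lemma}
\begin{proof}
This is standard (see \cite[Appendix]{CCLS}). If $\al^j\to\al$, the maps $\Phi_K(\cdot,s;\al^j)$ are uniformly Lipschitz on $[s,t]$. Each of their uniform limit points solves the integral form of \eqref{closed} with signal $\al$, whose solution is unique.
\end{proof}

The next lemma is a form of the minimax theorem.

\begin{lemma}\label{minimax}
Let $\mathcal F$ be a set of continuous real functions on $\X$ and let $c\in\R$. Assume that for every Borel probability measure $\nu$ on $\X$ there exists $f\in\mathcal F$ with $\int f\,d\nu<c$. Then there exist $f_1,\dots,f_N\in\mathcal F$, not necessarily distinct, such that $\frac1N\sum_if_i<c$ on $\X$.
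\end{lemma}
\begin{proof}
The set $U=\{g\in C(\X)\mid\max g<c\}$ is open and convex. If it meets the convex hull of $\mathcal F$, then it contains a convex combination with rational weights, and we are done. Otherwise, the Hahn--Banach and Riesz theorems give a nonzero signed measure $\nu$ with $\int g\,d\nu\leq\int f\,d\nu$ for all $g\in U$ and $f\in\mathcal F$. Since $U$ is stable under subtraction of non-negative functions, $\nu$ is non-negative, and we may normalize it. Letting $g$ be a constant that increases to $c$, we get $\int f\,d\nu\geq c$ for all $f\in\mathcal F$, a contradiction.
\end{proof}

Let $p\in(0,1)$ and let $\nu$ be a finite Borel measure on $\X$. For a bounded Borel map $F:\X\to M_n(\R)$ set
\[
[F]_\nu=\int_\X\|F(\al)\|^p\,d\nu(\al).
\]
Then $[F+G]_\nu\leq[F]_\nu+[G]_\nu$. We say that $F$ is a \emph{$\nu$-limit} of a family $\mathcal A$ of bounded Borel maps if $\inf_{H\in\mathcal A}[H-F]_\nu=0$. This notion does not depend on the matrix norm. No common bound on the elements of $\mathcal A$ is required.

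\begin{lemma}\label{products}
If the bounded Borel map $F_j$ is a $\nu$-limit of $\mathcal A_j$ for $j=0,\dots,q$, then $F_q\cdots F_0$ is a $\nu$-limit of $\{H_q\cdots H_0\mid H_j\in\mathcal A_j\}$.
\end{lemma}
\begin{proof}
We have
\[
H_q\cdots H_0-F_q\cdots F_0=\sum_{j=0}^qF_q\cdots F_{j+1}\,(H_j-F_j)\,H_{j-1}\cdots H_0 .
\]
Choose $H_0,H_1,\dots$ in this order. When $H_j$ is to be chosen, the other factors of the $j$-th term are fixed bounded maps. That term can therefore be made arbitrarily small for $[\,\cdot\,]_\nu$.
\end{proof}

\section{Single-input systems over one time step}\label{s-one}

In this section $m=1$ and $B=b$. The following estimate holds for all signals, with no excitation assumption.

\begin{thm}\label{key}
Let $(A,b)\in M_n(\R)\times\R^n$ be controllable, let $p\in(0,1)$ and let $h,\Lambda,\eps>0$. There exist gains $K_1,\dots,K_N$ such that, for every $\al\in\X$,
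\begin{equation}\label{key-est}
\frac1N\sum_{i=1}^N\big\|e^{-hA}\,\Phi_{K_i}(h,0;\al)\big\|^p\leq(1+\eps)\exp\Big(-p\Lambda\int_0^h\al(s)\,ds\Big).
\end{equation}
\end{thm}

Up to the factor $1+\eps$, the right-hand side is exactly what one obtains for the fully actuated system $\dot x=Ax-\Lambda\al x$. In particular, the prefactor does not grow with $\Lambda$.

\subsection{Pulses}

A \emph{pulse of length at most $d$} is a gain $K$ that vanishes on $[d,\infty)$. We extend it by zero to negative times. Its effect is described by
\[
\Psi_K(\al)=e^{-dA}\,\Phi_K(d,0;\al),
\]
which does not depend on the choice of $d$. By Lemma~\ref{cont}, $\Psi_K$ is continuous and bounded on $\X$. For $F:\X\to M_n(\R)$ and $t\geq0$, let
\[
(S_tF)(\al)=e^{-tA}F(\sigma_t\al)\,e^{tA}.
\]
Let $0\leq t_0<\dots<t_{q+1}$ and let $K_j$ be a pulse of length at most $t_{j+1}-t_j$, for $j=0,\dots,q$. Then $K=\sum_jK_j(\cdot-t_j)$ is a pulse of length at most $t_{q+1}$, and $\Phi_K(t_{j+1},t_j;\al)=e^{(t_{j+1}-t_j)A}\Psi_{K_j}(\sigma_{t_j}\al)$. Hence
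\begin{equation}\label{concat}
\Psi_K=(S_{t_q}\Psi_{K_q})\cdots(S_{t_0}\Psi_{K_0}).
\end{equation}

Fix a Borel probability measure $\nu$ on $\X$. Let $\tnu$ be the probability measure obtained from it by a random shift:
\[
\int f\,d\tnu=\int_\X\int_0^\infty f(\sigma_t\al)\,e^{-t}\,dt\,d\nu(\al).
\]
For $f\geq0$ one has $\int f\circ\sigma_s\,d\tnu\leq e^s\int f\,d\tnu$. Consequently,
\begin{equation}\label{shift}
[S_sF]_{\tnu}\leq e^{s(1+2p\|A\|)}\,[F]_{\tnu}.
\end{equation}

\begin{deff}[Attainable map]
A bounded Borel map $F:\X\to M_n(\R)$ is \emph{attainable} if for every $\delta>0$ there is a pulse $K$ of length at most $\delta$ such that $[\Psi_K-F]_{\tnu}<\delta$.
\end{deff}

The maps that we want to attain apply a projection if the actuator is available just after time zero, and do nothing otherwise. Define a Borel function $\chi:\X\to\{0,1\}$ by
\[
\chi(\al)=1\quad\Longleftrightarrow\quad\int_0^s\al>0\ \mbox{ for every }s>0 .
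\]
For a projection $\Pi$, set $\Pi^1=\Pi$ and $\Pi^0=\Id$, and let $\Pi^\chi$ be the map $\al\mapsto\Pi^{\chi(\al)}$. The sets
\[
Z_\eta=\Big\{\al\in\X\ \Big|\ \chi(\al)=0,\ \int_0^\eta\al>0\Big\}
\]
decrease to the empty set as $\eta\downarrow0$, so that $\tnu(Z_\eta)\to0$.

\subsection{Attainability of projections}

Let $V_k=\mathrm{span}(b,Ab,\dots,A^{k-1}b)$. By controllability, $\dim V_k=k$ for $k\leq n$.

\begin{prop}\label{attain}
Let $1\leq k\leq n$ and let $\Pi$ be any projection with kernel $V_k$. Then $\Pi^\chi$ is attainable. In particular, $(1-\chi)\Id$ is attainable.
\end{prop}

\begin{proof}
We argue by induction on $k$. Below, $C$ and the constants in $O(\cdot)$ depend only on $A$, $b$, $\Pi$ and $p$.

\medskip
\noindent{\bf The case $k=1$.}
Write $\Id-\Pi=b\ell$, where $\ell$ is a row vector, and use a Euclidean norm for which $\Pi$ is orthogonal. For $\eta\in(0,1]$ and $\gamma>0$, let $K$ equal $\gamma\ell$ on $[0,\eta)$ and vanish afterwards. On $[0,\eta)$ the closed loop is $\dot x=Ax-\gamma\al(\Id-\Pi)x$. Without the term $Ax$, its transition matrix would be
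\[
U(t,s)=\Pi+e^{-\gamma\int_s^t\al}(\Id-\Pi),
\]
whose norm is at most one for $t\geq s$. Variation of constants and Gronwall's lemma give $\|\Phi_K(\eta,0;\al)-U(\eta,0)\|\leq e^{\eta\|A\|}-1$. Thus $\Psi_K(\al)=U(\eta,0)+O(\eta)$, uniformly in $\gamma$ and $\al$. As $\gamma\to\infty$, the matrix $U(\eta,0)$ tends to $\Pi^{\chi(\al)}$ for every $\al\notin Z_\eta$. By dominated convergence,
\[
\limsup_{\gamma\to\infty}\,[\Psi_K-\Pi^\chi]_{\tnu}\leq C\big(\eta^p+\tnu(Z_\eta)\big),
\]
and the right-hand side tends to zero with $\eta$.

\medskip
\noindent{\bf The step from $k$ to $k+1$.}
Let $k<n$ and let $\Pi$ have kernel $V_{k+1}$. Set $v=A^{k-1}b$ and $w=Av$, so that
\[
\R^n=\mathrm{Im}\,\Pi\oplus\R w\oplus V_k .
\]
Use a Euclidean norm for which this sum is orthogonal. Let $\ell$ be the row vector that vanishes on $\mathrm{Im}\,\Pi\oplus V_k$ and satisfies $\ell w=1$. For $\tau>0$ define
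\[
Q=\Pi+w\ell,\qquad Q_\tau=Q-\tau^{-1}v\ell .
\]
Each of these matrices vanishes on $V_k$ and differs from the identity by a matrix with range in $V_k$. Both are therefore projections with kernel $V_k$, and $Q^\chi$ and $Q_\tau^\chi$ are attainable by the induction hypothesis. Moreover $\|Q\|=1$, $Q\Pi=\Pi$, $Qv=0$ and $QAv=w$. For $\tau\leq1$ it follows that
\begin{equation}\label{kick}
Qe^{\tau A}Q_\tau=Qe^{\tau A}Q-\tau^{-1}Qe^{\tau A}v\ell=Q-w\ell+O(\tau)=\Pi+O(\tau).
\end{equation}

Fix $\eta\in(0,1]$. For an integer $q\geq2$, let $\tau=\eta/q$ and $\chi_j=\chi\circ\sigma_{j\tau}$. We try to apply $Q_\tau$ at time $0$, and then $Q$ at each of the times $\tau,2\tau,\dots,q\tau$. The resulting map is
\[
M=(S_{q\tau}Q^\chi)\cdots(S_\tau Q^\chi)\,Q_\tau^\chi=R\,Q_\tau^{\chi_0},
\qquad
R=e^{-\eta A}\,\big(Q^{\chi_q}e^{\tau A}\big)\cdots\big(Q^{\chi_1}e^{\tau A}\big).
\]
By \eqref{concat}, \eqref{shift} and Lemma~\ref{products}, $M$ is a $\tnu$-limit of the maps $\Psi_K$ with $K$ of length at most $2\eta$. Since $\eta$ is arbitrary, it is enough to prove that
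\begin{equation}\label{goal}
\limsup_{q\to\infty}\,[M-\Pi^\chi]_{\tnu}\leq C\big(\eta^p+\tnu(Z_{2\eta})\big).
\end{equation}
Any product of at most $q$ factors $Q^{\chi_j}e^{\tau A}$ has norm at most $e^{\eta\|A\|}$. It differs by at most $e^{\eta\|A\|}-1$ from the product of the corresponding $Q^{\chi_j}$, which is $\Id$ or $Q$. We split $\X$ into three parts.

\smallskip
(a) On $\{\chi_0=0\}$ we have $M=R$ and $\|R\|\leq C$. If moreover $\al\notin Z_{2\eta}$, then $\al$ vanishes almost everywhere on $[0,2\eta]$. In that case $\chi_1=\dots=\chi_q=0$ and $M=\Id=\Pi^\chi$. This part contributes at most $C\tnu(Z_{2\eta})$ to \eqref{goal}.

\smallskip
(b) On $\{\chi_0=\chi_1=1\}$, relation \eqref{kick} and $Q\Pi=\Pi$ give $M=\Pi+O(\eta)$. This part contributes at most $C\eta^p$.

\smallskip
(c) It remains to consider $Y_\tau=\{\chi_0=1,\ \chi_1=0\}$, where the overshoot occurs. For $\al\in\X$, let $r(\al)$ be the least $j\in\{1,\dots,q\}$ with $\chi_j(\al)=1$, and let $r(\al)=q$ if there is none. In the first case, the $r$ rightmost factors of $R$ send $v$ to $Qe^{r\tau A}v=O(r\tau)$, because $Qv=0$. In the second case, $|Rv|\leq C$ and $r\tau=\eta$. In both cases $|Rv|\leq Cr\tau/\eta$. Since $M=RQ-\tau^{-1}(Rv)\ell$ on $Y_\tau$, we obtain
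\begin{equation}\label{over}
\|M-\Pi^\chi\|\leq Cr/\eta\qquad\mbox{on }Y_\tau .
\end{equation}
We claim that
\begin{equation}\label{kac}
\int\chi\,r\,d\tnu\leq e^\eta .
\end{equation}
Fix $\al$ and, for $0\leq j<q$, let
\[
E_j=\{t\geq0\mid\chi(\sigma_t\al)=1,\ r(\sigma_t\al)>j\}.
\]
The translates $E_j+j\tau$ are pairwise disjoint. Indeed, suppose that $t+j\tau=t'+j'\tau$ with $t\in E_j$, $t'\in E_{j'}$ and $j>j'$. Then $\chi_{j-j'}(\sigma_t\al)=\chi(\sigma_{t'}\al)=1$, so $r(\sigma_t\al)\leq j$, which is false. Therefore
\[
\int_0^\infty(\chi\,r)(\sigma_t\al)\,e^{-t}dt=\sum_{j=0}^{q-1}\int_{E_j}e^{-t}dt\leq e^\eta\sum_{j=0}^{q-1}\int_{E_j+j\tau}e^{-t}dt\leq e^\eta .
\]
Integrating with respect to $\nu$ proves \eqref{kac}.

By \eqref{over}, \eqref{kac} and H\"older's inequality,
\begin{equation}\label{holder}
\int_{Y_\tau}\|M-\Pi^\chi\|^p\,d\tnu\leq(C/\eta)^p\;\tnu(Y_\tau)^{1-p}.
\end{equation}
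On the other hand,
\[
\tnu(Y_\tau)\leq\int_\X\int_0^\infty\big|\chi(\sigma_{t+\tau}\al)-\chi(\sigma_t\al)\big|\,e^{-t}\,dt\,d\nu(\al).
\]
For each $\al$ the inner integral is at most one, and it tends to zero with $\tau$ by continuity of translations in $L^1_{\rm loc}$. Hence $\tnu(Y_\tau)\to0$. Since $p<1$ and $\eta$ is fixed, the right-hand side of \eqref{holder} tends to zero as $q\to\infty$. This proves \eqref{goal} and completes the induction.

The last assertion of the proposition is the case $k=n$, where $\Pi=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{key}}

Let $\varphi(\al)=\exp(p\Lambda\int_0^h\al)$. The functions $\varphi\|\Psi_K\|^p$ are continuous on $\X$. By Lemma~\ref{minimax}, it suffices to find, for each probability measure $\nu$, one pulse $K$ of length at most $h$ such that
\begin{equation}\label{bayes}
\int\varphi\,\|\Psi_K\|^p\,d\nu<1+\eps .
\end{equation}

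Let $F=(1-\chi)\Id$. Proposition~\ref{attain} gives pulses $L_i$ of length at most $2^{-i}$ with $[\Psi_{L_i}-F]_{\tnu}<2^{-i}$. By the definition of $\tnu$, the series $\sum_i[(\Psi_{L_i}-F)\circ\sigma_t]_\nu$ converges for almost every $t$. For such $t$, which we call good,
\begin{equation}\label{good}
\lim_{i\to\infty}\,[S_t\Psi_{L_i}-S_tF]_\nu=0 .
\end{equation}

Given $t_0,\dots,t_q\in(0,h)$, let $Y$ be the set of $\al$ such that $\int_0^h\al>0$ and $\chi(\sigma_{t_j}\al)=0$ for all $j$. The average of $\nu(Y)$ over $(t_0,\dots,t_q)\in(0,h)^{q+1}$ equals
\[
\int_{\{\int_0^h\al>0\}}\Big(1-\frac1h\int_0^h\chi(\sigma_t\al)\,dt\Big)^{q+1}d\nu(\al).
\]
We have $\chi(\sigma_t\al)=1$ at every Lebesgue point $t$ of $\al$ where $\al(t)>0$. Hence this average tends to zero as $q\to\infty$. We can thus choose $q$ and good times $0<t_0<\dots<t_q<h$ such that $e^{p\Lambda h}\nu(Y)<\eps$. Set $t_{q+1}=h$.

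The map $G=(S_{t_q}F)\cdots(S_{t_0}F)$ equals $\prod_j(1-\chi\circ\sigma_{t_j})\,\Id$. If $G(\al)\neq0$, then either $\al\in Y$ or $\varphi(\al)=1$. It follows that
\[
\int\varphi\,\|G\|^p\,d\nu\leq1+e^{p\Lambda h}\nu(Y)<1+\eps .
\]
Apply Lemma~\ref{products} to the families $\mathcal A_j=\{S_{t_j}\Psi_{L_i}\mid2^{-i}\leq t_{j+1}-t_j\}$. By \eqref{good} and \eqref{concat}, $G$ is a $\nu$-limit of the maps $\Psi_K$ with $K$ of length at most $h$. Since $\varphi$ is bounded, \eqref{bayes} follows. \qed

\begin{rmk}\label{inverse}
The matrix $\Phi_K(h,0;\al)^{-1}$ is the transition matrix over $[0,h]$ associated with the pair $(-A,b)$, the gain $-K(h-\cdot)$ and the signal $\al(h-\cdot)$. Theorem~\ref{key}, applied to $(-A,b)$, therefore gives another list of gains for which \eqref{key-est} holds with $e^{hA}\Phi_{K_i}(h,0;\al)^{-1}$ in place of $e^{-hA}\Phi_{K_i}(h,0;\al)$.
\end{rmk}

\section{Maximal rates of convergence and divergence}\label{s-rates}

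We return to system \eqref{system} with $m$ inputs. For $p>0$, define the maximal rate of convergence in $p$-th mean by
\[
\RC_p(A,B,T,\mu)=\sup_K\ \inf_{\al\in\G(T,\mu)^m}\Big(-\limsup_{t\to\infty}\frac1{pt}\log\E\,\|\Phi_K(t,0;\al)\|^p\Big),
\]
where $K$ ranges over all random gains. The maximal rate of divergence $\RD_p(A,B,T,\mu)$ is defined by the same formula with $\Phi_K^{-1}$ in place of $\Phi_K$.

\subsection{Arbitrary rates for $p<1$}

\begin{thm}\label{main}
Let $0<\mu\leq T$, $\lb>0$, $p\in(0,1)$, and $h=T/q$ with $q\in\N$.
\begin{enumerate}
\item[(i)] Assume that every uncontrollable eigenvalue of $(A,B)$ has real part smaller than $-\lb$. Then there exist a random gain $K$ of step $h$ and $C>0$ such that, for every $\al\in\G(T,\mu)^m$ and every $s\geq0$,
\begin{equation}\label{main-est}
\E\Big[\sup_{t\geq s}\,e^{p\lb(t-s)}\,\|\Phi_K(t,s;\al)\|^p\Big]\leq C .
\end{equation}
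\item[(ii)] If instead every uncontrollable eigenvalue has real part larger than $\lb$, the same holds with $\Phi_K(t,s;\al)^{-1}$ in place of $\Phi_K(t,s;\al)$.
\end{enumerate}
In particular, if $(A,B)$ is controllable, then $\RC_p(A,B,T,\mu)=\RD_p(A,B,T,\mu)=+\infty$.
\end{thm}

For each $\al$, the supremum in \eqref{main-est} is almost surely finite. Thus, almost surely, all solutions converge at rate at least $\lb$ in case (i), and all nonzero solutions diverge at rate at least $\lb$ in case (ii).

\begin{proof}
We use the block triangular form of a multi-input pair, as in \cite{SA2}. Let $W_i$ be the smallest $A$-invariant subspace containing $b_1,\dots,b_i$, and set $W_0=\{0\}$ and $W_{m+1}=\R^n$. In a basis adapted to these subspaces, write $x=(x_1,\dots,x_{m+1})$, where $x_i$ represents $W_i/W_{i-1}$. Then $A$ is block upper triangular, with diagonal blocks $A_1,\dots,A_{m+1}$. The components of $b_i$ of index larger than $i$ vanish. Its $i$-th component $\bar b_i$ forms a controllable pair with $A_i$. The eigenvalues of $A_{m+1}$ are the uncontrollable ones. Empty blocks are ignored and the corresponding inputs are set to zero.

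Let $\Lambda>0$. For each $i\leq m$, take the list of gains given by Theorem~\ref{key} for $(A_i,\bar b_i)$ and $\eps=1$, and let $u_i$ be the corresponding feedback of $x_i$ alone. The Cartesian product of these lists defines a random gain $K$ of step $h$. The closed loop is block upper triangular, and so are the matrices
\[
\Phi_k=\Phi_K((k+1)T,kT;\al),\qquad k\geq0 .
\]
These matrices are independent. They are bounded by a constant that depends on the lists, but not on $k$, $\al$ or the draws. For $i\leq m$, the $i$-th diagonal block $\Phi_k^i$ is a product of $q$ independent matrices to which \eqref{key-est} applies. Hence, by \eqref{PE},
\begin{equation}\label{diag}
\E\,\|\Phi_k^i\|^p\leq2^q\,e^{pT\|A_i\|}\,e^{-p\Lambda\mu}.
\end{equation}

On the last block choose a norm for which $\kappa=e^{p\lb T}\|e^{TA_{m+1}}\|^p<1$, with $\kappa=0$ if this block is empty. For $\theta\in(0,1)$ let $|x|_\theta=\max_i\theta^{-i}|x_i|$. In the induced norm $\|\cdot\|_\theta$, the block diagonal part of $\Phi_k$ has the largest of the norms of its blocks. The remaining part has norm at most $C_\Lambda\theta$, with $C_\Lambda$ independent of $\theta$. Therefore
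\[
e^{p\lb T}\,\E\,\|\Phi_k\|_\theta^p\leq\kappa+e^{p\lb T}\Big(\sum_{i\leq m}2^qe^{pT\|A_i\|}e^{-p\Lambda\mu}+(C_\Lambda\theta)^p\Big).
\]
Taking first $\Lambda$ large and then $\theta$ small, we find $\kappa'<1$ such that
\begin{equation}\label{window}
e^{p\lb T}\,\E\,\|\Phi_k\|_\theta^p\leq\kappa'\qquad\mbox{for all }k\geq0,\ \al\in\G(T,\mu)^m .
\end{equation}

Let $k_0=\lceil s/T\rceil$. Transition matrices over intervals of length at most $T$ are uniformly bounded, so
\[
\sup_{t\geq s}e^{p\lb(t-s)}\|\Phi_K(t,s;\al)\|^p\leq C'\sum_{l\geq0}\ \prod_{k=k_0}^{k_0+l-1}e^{p\lb T}\|\Phi_k\|_\theta^p ,
\]
with $C'$ independent of $s$, $\al$ and the draws. By independence and \eqref{window}, the right-hand side has expectation at most $C'/(1-\kappa')$. This proves (i).

For (ii), use the lists of Remark~\ref{inverse} and apply the same argument to the block triangular matrices $\Phi_k^{-1}$.
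\end{proof}

The proof gives somewhat more than the statement, as the next three remarks show.

\begin{rmk}[Signals that react with a delay]\label{react}
Let $\al$ be a random element of $\G(T,\mu)^m$. Assume that each $\omega_k$ is independent of the $\sigma$-algebra $\mathcal F_k$ generated by $\omega_0,\dots,\omega_{k-1}$ and by the restriction of $\al$ to $[0,(k+1)h]$. On the $k$-th step, \eqref{key-est} holds conditionally on $\mathcal F_k$. Moving the exponential to the left-hand side and conditioning successively, we obtain \eqref{diag} and \eqref{window} conditionally on $\mathcal F_{kq}$. Hence \eqref{main-est} remains true. This covers an opponent who observes the state and the gain with delay at least $h$. Since $q$ is arbitrary, any given positive delay can be handled.
\end{rmk}

\begin{rmk}[Infinite-dimensional systems]
Let $A$ generate a strongly continuous semigroup on a Banach space $H_s\oplus H_u$ containing the vectors $b_i$, where both summands are closed and invariant. Assume that the growth bound on $H_s$ is smaller than $-\lb$, that $H_u$ is finite-dimensional, and that the system projected on $H_u$ is controllable. Then (i) holds for mild solutions. Indeed, feed back only the component in $H_u$, and treat $H_s$ as an additional first diagonal block, with an equivalent norm for which $\|e^{TA}|_{H_s}\|<e^{-\lb T}$. This applies, for every $\lb$ and $a$, to the equation $w_t=w_{\xi\xi}+aw+\al(t)g(\xi)u(t)$ on $(0,\pi)$ with Dirichlet conditions, if no sine coefficient of $g\in L^2(0,\pi)$ vanishes.
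\end{rmk}

\begin{rmk}[Nonlinear systems]
Consider $\dot x=f(x)+\sum_i\al_ig_i(x)u_i$, with $f,g_i$ of class $C^1$ and $f(0)=0$. Assume that the linearization at the origin satisfies the hypothesis of (i), and use the gain constructed above. Since it is bounded, for every $\delta>0$ there exists $r>0$ such that $|x(kT)|_\theta\leq r$ implies $|x((k+1)T)|_\theta\leq(\|\Phi_k\|_\theta+\delta)|x(kT)|_\theta$. For small $\delta$, \eqref{window} shows that $\prod_{k<l}e^{p\lb T}(\|\Phi_k\|_\theta+\delta)^p$ is a supermartingale in $l$. Given $\eps\in(0,1)$, it stays below $1/\eps$ with probability at least $1-\eps$. On that event, all solutions with $|x(0)|_\theta\leq\eps^{1/p}r$ converge to zero at rate $\lb$.
\end{rmk}

\subsection{Finite maximal rate for $p\geq1$ and $\mu/T$ small}

In the next statement $K$ may be any uniformly bounded measurable stochastic process. This includes random gains and deterministic bounded gains.

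\begin{thm}\label{sharp}
For every $n\geq2$ there exists $\rho_*\in(0,1)$ with the following property. If $\rank B<n$ and $T>0$, there exists $\lb_*=\lb_*(A,T)<+\infty$ such that, for every $K$ as above, some deterministic signal $\al\in\G(T,\rho_*T)$, applied to all the inputs, gives
\[
\limsup_{t\to\infty}\frac1t\log\E\,\|\Phi_K(t,0;\al)\|\geq-\lb_* .
\]
\end{thm}

\begin{proof}
Choose a row vector $c$ and a point $x_0$ with $cB=0$ and $cx_0=1$. We first claim that there exist $L=L(n)>0$ and $s_0=s_0(A)>0$ such that every function $f(t)=ce^{tA}z$, $z\in\R^n$, satisfies
\begin{equation}\label{markov}
\max_{[0,s]}|f|\geq\frac9L\,s\,|\dot f(0)|\qquad\mbox{for }0<s\leq s_0 .
\end{equation}
Indeed, there is $c_n>0$ such that the maximum modulus on $[0,1]$ of a polynomial of degree less than $n$ is at least $2c_n$ times the norm of its Cauchy data at zero. By the Cayley--Hamilton theorem, $g(\xi)=f(s\xi)$ solves a linear equation of order $n$ whose coefficients depend only on $A$ and $s$, and which tends to $g^{(n)}=0$ as $s\to0$. For small $s$, the function $g$ thus satisfies the same bound with constant $c_n$. Since $\dot g(0)=s\dot f(0)$ is one of its Cauchy data, \eqref{markov} holds with $L=9/c_n$.

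For a deterministic signal $\al$, let $\bar x(t)=\E\,\Phi_K(t,0;\al)x_0$ and $y=c\bar x$. Since $cB=0$, the function $y$ is of class $C^1$, with $\dot y=cA\bar x$. On intervals where $\al=0$ we have $\dot{\bar x}=A\bar x$. The restriction of $\bar x$ to $[0,t]$ depends only on the restriction of $\al$ to $[0,t]$, and it is bounded uniformly in $\al$.

Set $d=\min(s_0,T/4)/L$ and $d_j=2^{-j}d$. We construct $\al$ in successive rounds. Each round has a level $j\geq0$, and the first one has level $0$. In a round of level $j$, we set $\al=1$ as long as $d_j|\dot y|<|y|$, but for a time not exceeding $d_j$. During this phase, which may be empty, $|y|$ is multiplied by at least $1/e$. There are two cases.
\begin{itemize}
\item If the phase lasts the full time $d_j$, the round ends and is called \emph{quiet}. The next level is $\max(j-1,0)$.
\item Otherwise the phase stops with $d_j|\dot y|\geq|y|>0$. We then set $\al=0$ until $|y|$ has been multiplied by $9$. By \eqref{markov}, this takes a time at most $Ld_j$. The round ends and is called \emph{interrupted}. The next level is $j+1$.
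\end{itemize}

Let $t_k$ be the end of the $k$-th round, and let $N_k$ be the number of interrupted rounds among the first $k$. Among these $k$ rounds, at most $N_k$ are quiet and of positive level, and at most $t_k/d$ are quiet and of level zero. Hence
\[
k\leq2N_k+t_k/d,\qquad|y(t_k)|\geq(9/e^2)^{N_k}\,e^{-t_k/d}.
\]
Note that $9>e^2$. If $(t_k)$ were bounded, then $N_k$ and $|y(t_k)|$ would tend to infinity, which is impossible. So $t_k\to\infty$, the signal is defined on all of $\Rp$, and $|y(t_k)|\geq e^{-t_k/d}$. This gives the required inequality with $\lb_*=1/d$.

It remains to check the excitation condition. Let $I\subset\Rp$ be an interval of length $T$, and let $n_j$ be the number of interrupted rounds of level $j$ that meet $I$. Between two consecutive ones there is a quiet round of level $j+1$. That round lies in $I$, and on it $\al=1$ for a time $d_j/2$. Therefore
\[
T-\int_I\al\leq\sum_{j\geq0}n_jLd_j\leq2Ld+L\sum_{j\geq0}\max(n_j-1,0)\,d_j\leq\frac T2+2L\int_I\al .
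\]
Thus $\al\in\G(T,\rho_*T)$ with $\rho_*=1/(4L+2)$.
\end{proof}

Theorems~\ref{main} and~\ref{sharp}, together with Jensen's inequality, locate the critical exponent.

\begin{cor}
Let $(A,B)$ be controllable with $\rank B<n$, let $0<\mu\leq\rho_*T$ and let $p>0$. Then $\RC_p(A,B,T,\mu)=+\infty$ if and only if $p<1$.
\end{cor}

Replacing $A$ by $A+a\,\Id$ multiplies $\Phi_K(t,0;\al)$ by $e^{at}$. Under the assumptions of the corollary and for $a>\lb_*$, no deterministic bounded gain stabilizes $(A+a\,\Id,B)$ over $\G(T,\mu)$, whereas random gains stabilize it almost surely at any prescribed rate. For constant gains, Theorem~\ref{sharp} contains the statement conjectured in \cite[Open problem~3]{CS}. Its rank assumption cannot be dropped: if $BK=\gamma\,\Id$ and all inputs share the signal $\al$, then $\Phi_K(t,0;\al)=e^{-\gamma\int_0^t\al}e^{tA}$.

\subsection{Periodic gains for restricted classes of signals}

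We finally show that randomness can be removed when more is known about the signals.

\begin{thm}\label{periodic}
Let $(A,B)$ be controllable, let $0<\mu\leq T$, and let $\D\subset\G(T,\mu)$ satisfy one of the following conditions:
\begin{enumerate}
\item[(a)] $\displaystyle\lim_{s\to0^+}\ \sup_{\al\in\D}\ \sup_{t\geq0}\int_t^{t+T}|\al(r+s)-\al(r)|\,dr=0$;
\item[(b)] for some $P>0$, $\D$ is the set of periodic elements of $\G(T,\mu)$ with period at most $P$.
\end{enumerate}
Then for every $\lb>0$ there exist a deterministic periodic gain $K$ and $C>0$ such that
\[
\|\Phi_K(t,s;\al)\|\leq Ce^{-\lb(t-s)}\qquad\mbox{for all }t\geq s\geq0,\ \al\in\D^m .
\]
Another periodic gain gives the same bound for $\Phi_K(t,s;\al)^{-1}$.
\end{thm}

Condition (a) holds for the signals with a given Lipschitz constant. It also holds for the piecewise constant signals with a given positive dwell time.

\begin{proof}
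It is enough to prove the following for a controllable single-input pair. For every $\delta>0$ and every large enough $q\in\N$, there is a $qT$-periodic gain such that
\begin{equation}\label{per-goal}
\|\Phi_K((k+1)qT,kqT;\al)\|\leq\delta^q\qquad\mbox{for all }k\geq0,\ \al\in\D .
\end{equation}
Indeed, take $\delta<e^{-\lb T}$ and apply this, with a common $q$, to each diagonal block in the proof of Theorem~\ref{main}. For small $\theta$, the transition matrix over each period then has $\|\cdot\|_\theta$-norm at most $e^{-\lb qT}$. The bound on the inverse is proved in the same way, starting from Remark~\ref{inverse}.

\medskip
\noindent{\bf Case (a).}
Put the pair in companion form: $b=(0,\dots,0,1)^T$ and $A=J_n+ba^T$, where $J_n$ is the nilpotent Jordan block. Apply Theorem~\ref{key} to $(J_n,b)$ with $h=\eps=1$, $p=1/2$ and $\Lambda=5T/\mu$. Let $K^0$ be the $N$-periodic gain that uses $K_1,\dots,K_N$ one after the other, each for one unit of time. For a constant signal $\bar\beta\in[0,1]$, the inequality between arithmetic and geometric means bounds the norm of the transition matrix over $[0,N]$ by
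\[
\prod_{i=1}^N\|\Phi_{K_i}(1,0;\bar\beta)\|\leq\big(4\|e^{J_n}\|e^{-\Lambda\bar\beta}\big)^N\leq e^{N(3-\Lambda\bar\beta)} .
\]

Let $\Phi^0(A',\beta)$ be the transition matrix over $[0,N]$ for the pair $(A',b)$, the gain $K^0$ and a signal $\beta$. For $\|A'-J_n\|\leq1$, this matrix and its inverse are uniformly bounded. By Gronwall's lemma, $\log\|\Phi^0\|$ is then Lipschitz with respect to $A'$ and to $\beta\in L^1(0,N)$. Writing $\bar\beta$ for the mean of $\beta$ on $[0,N]$, we get
\begin{equation}\label{cell}
\log\|\Phi^0(A',\beta)\|\leq\int_0^N(3-\Lambda\beta)+C\|A'-J_n\|+C\int_0^N|\beta-\bar\beta| .
\end{equation}

We now use the time-space rescaling of \cite{CCLS,CS}. For $l\in\N$, let $\tau=T/(lN)$ and $D_\tau=\diag(\tau^{n-1},\dots,\tau,1)$. Consider the $T$-periodic gain $K(t)=\tau^{-1}K^0(t/\tau)D_\tau^{-1}$. If $x$ solves the closed loop, then $z(s)=D_\tau^{-1}x(\tau s)$ satisfies
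\[
\frac{dz}{ds}=\big(A_\tau-\al(\tau s)\,bK^0(s)\big)z,\qquad A_\tau=J_n+\tau ba^TD_\tau=J_n+O(\tau).
\]
Split $[kT,(k+1)T]$ into $l$ intervals $I$ of length $N\tau$, and let $\bar\al_I$ be the mean of $\al$ on $I$. For large $l$, summing \eqref{cell} over these intervals and using \eqref{PE} gives
\[
\log\big\|D_\tau^{-1}\Phi_K((k+1)T,kT;\al)D_\tau\big\|\leq\frac1\tau\Big(-2T+O(\tau)+C\sum_I\int_I|\al-\bar\al_I|\Big).
\]
Moreover,
\[
\sum_I\int_I|\al-\bar\al_I|\leq\frac2{N\tau}\int_0^{N\tau}\int_{kT}^{(k+1)T}|\al(r+s)-\al(r)|\,dr\,ds ,
\]
which tends to zero with $\tau$, uniformly in $k$ and $\al\in\D$. Hence, for large $l$,
\[
\|\Phi_K((k+1)T,kT;\al)\|\leq\tau^{1-n}e^{-T/\tau}\leq\delta .
\]
This proves \eqref{per-goal} for every $q$.

\medskip
\noindent{\bf Case (b).}
Let $\delta_1=\sqrt\delta/3$. Theorem~\ref{key}, with $h=T$ and $p=1/2$, gives gains $K_1,\dots,K_N$ such that the functions $f_i(\al)=\|\Phi_{K_i}(T,0;\al)\|^{1/2}$ satisfy $\frac1N\sum_if_i\leq\delta_1$ on $\G(T,\mu)$. These functions are continuous on the compact space $\X$ and depend only on the restriction of $\al$ to $[0,T]$. So there exists $\eps>0$ such that
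\begin{equation}\label{unif}
\max_{0\leq s\leq T}\Big|\int_0^s(\al-\beta)\Big|\leq2\eps\quad\Longrightarrow\quad\max_i|f_i(\al)-f_i(\beta)|\leq\delta_1 .
\end{equation}

Every $\al\in\D$ has a period $P_\al\in[P,2P]$. Its primitive can be written as
\[
\int_0^t\al=\bar\al\,t+g(t/P_\al),
\]
where $\bar\al\in[0,1]$ and $g$ is $1$-periodic and $2P$-Lipschitz, with $g(0)=0$. Such functions $g$ form a compact set for the uniform norm. To determine the primitive within $\eps$ on $[0,qT]$, it suffices to know $g$ within $\eps/2$, and $\bar\al$ and $1/P_\al$ within $c/q$, where $c>0$ does not depend on $q$. Hence there is a set $\D_q\subset\D$ with at most $Cq^2$ elements, $C$ independent of $q$, such that the primitive of each $\al\in\D$ is within $\eps$, on $[0,qT]$, of the primitive of some $\beta\in\D_q$.

Let $K$ be the random gain of step $T$ defined by $K_1,\dots,K_N$. By \eqref{unif},
\[
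\sup_{\al\in\D}\|\Phi_K(qT,0;\al)\|^{1/2}\leq\sum_{\beta\in\D_q}\ \prod_{k=0}^{q-1}\big(f_{\omega_k}(\sigma_{kT}\beta)+\delta_1\big).
\]
The right-hand side has expectation at most $Cq^2(2\delta_1)^q$, which is smaller than $(3\delta_1)^q=\delta^{q/2}$ for large $q$. Choose a value of $(\omega_0,\dots,\omega_{q-1})$ for which it does not exceed its expectation, and repeat this word periodically. Since $\D$ is shift-invariant, \eqref{per-goal} follows.
\end{proof}

The destabilizing signals constructed in \cite[Proposition~4.5]{CS} are periodic, with period at most $T$. Case (b) is therefore false, in general, for constant gains.

\section{Open problems}\label{s-open}

The results above leave several questions unanswered.

\begin{problem}
The proof of Theorem~\ref{key} uses compactness and a separation argument. It gives no bound on the length of the list, on the size of the gains, or on the constant in \eqref{main-est}. Can one construct the list explicitly? How must these quantities grow as $\lb\to\infty$, as $\mu/T\to0$ and as $p\to1$?
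\end{problem}

\begin{problem}
Which shift-invariant subsets of $\G(T,\mu)$ allow arbitrary rates with deterministic gains? The two sufficient conditions of Theorem~\ref{periodic} are of different kinds. The first limits the oscillation of the signals at small scales, and the second limits the number of their patterns over long times. A condition containing both would be of interest.
\end{problem}

\begin{problem}
In adaptive control, the matrix $\diag(\al(t))$ is naturally replaced by an unknown symmetric matrix $P(t)$ with $0\leq P(t)\leq\Id$ and $\int_t^{t+T}P\geq\mu\,\Id$. The direction in which the control acts may then rotate, and the triangular reduction used for Theorem~\ref{main} is not available. For which pairs $(A,B)$ do random gains give arbitrary rates over this class?
\end{problem}

\end{document}
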